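# PooledAFL: How Much Can a Server Learn from History in Secure Asynchronous Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning (FL), client updates arrive late and some are malicious. A recent defense, SecureAFL, learns curvature from past updates in order to predict the gradients of absent clients. Its analysis assumes that these predictions are accurate. We determine how much any use of history can achieve.

We consider nonconvex losses with Lipschitz gradients and Hessians, and clients that return exact gradients. For small $\varepsilon$ above the Byzantine error floor, we find the minimax number of rounds needed to reach an $\varepsilon$-stationary point. The bound is tight up to logarithms simultaneously in the delay $\tau$, the dimension $d$, the number of clients $n$ and the heterogeneity $\zeta$. In high dimension, history is useless and the cost is linear in $\tau$. In lower dimension, a fully loaded system pays $\varepsilon^{-3/2}(\tau+X)$. As heterogeneity grows, $X$ passes from $\tau^{2/3}d^{1/3}$, through a regime of order $\tau^{4/5}d^{1/5}$, to $\tau^{2/3}n^{1/6}d^{1/3}$.

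The upper bound tolerates any fixed Byzantine fraction below one half and needs no trusted data. The lower bound holds for every randomized server, even without an attack.

## 1 Introduction

In FL, a server trains a model on data held by clients. An asynchronous server does not wait for slow clients, so the gradients it receives are stale. It is also exposed to poisoning, since it cannot compare an update with others computed at the same model.

SecureAFL [1] addresses both problems by using history. It fits a quasi-Newton model to each client's past updates, extrapolates the missing gradients, and aggregates robustly. Its guarantee rests on an assumed bound on the extrapolation error [1, Assumption 6], while the relative errors it measures lie between 0.59 and 0.81. This leaves a basic question: *how much of the cost of delay can a server remove by learning from past updates, when clients are heterogeneous and some are Byzantine?*

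We answer this question up to logarithms. Let $L$ and $\rho$ be the Lipschitz constants of the gradients and Hessians, and let $\Delta$ be the initial gap. Suppose each benign client takes at least $p$ jobs in every $\tau$ rounds. With the notation of Table 1, the minimax number of rounds is $\widetilde\Theta(\tau NR)$, where

$$
R=\min\Big\{\sqrt K,\ \ 1+u^{1/3}+\min\big\{(hu)^{1/5},\ (\sqrt n\,u)^{1/3}\big\}\Big\}. \tag{1}
$$

**Table 1: Key notation.**

| Notation | Meaning |
|---|---|
| $N=\Delta\sqrt\rho\,\varepsilon^{-3/2}$ | Number of steps of an ideal second-order method |
| $K=L/\sqrt{\rho\varepsilon}$ | Condition number of one such step |
| $h=\min\{K,\sqrt{\zeta/\varepsilon}\}$ | Scale of disagreement between client Hessians |
| $u=d/(np)$ | Dimension per reply in one delay window |
| $\Lambda=\log(Nnp)$ | Logarithmic factor |

Our contributions are the following.

- We give an algorithm, PooledAFL, that attains (1) under attack. It tracks only the average Hessian, by pooling secant measurements across clients and time scales and filtering them jointly.
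- We prove a matching lower bound for all randomized servers, with no restriction on memory or computation. Its core shows that a random linear system stays sequentially hard after extensive preprocessing, even when its matrix is secret-shared among the clients.
- We deduce a limit on every history-based gradient estimator (Corollary 2). We also find that, above the error floor, Byzantine clients cost at most logarithmic factors.

## 2 Preliminaries and Related Work

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The positive constants $c,C$ may change from line to line.

### 2.1 Asynchronous FL

There are $n$ clients, of which an unknown set $\mathcal H$ is benign. Client $i\in\mathcal H$ holds $f_i:\mathbb R^d\to\mathbb R$. The objective is $F=|\mathcal H|^{-1}\sum_{i\in\mathcal H}f_i$.

In each round, at most one client checks in, and the server hands it a model $w$ of the server's choice. A benign client's reply $\nabla f_i(w)$ arrives at most $\tau$ rounds later. Every benign client checks in at least $p\ge1$ times in any $\tau$ consecutive rounds, where $np\le\tau$. The schedule is otherwise arbitrary. We call the system *fully loaded* if $np=\tau$. Equally fast clients with one job each correspond to $p=1$ and $\tau=n$.

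### 2.2 Existing Defenses for Asynchronous FL

Earlier defenses filter updates [2], buffer them [3], use trusted data [4], or throttle fast senders [5]. Curvature-based delay compensation goes back to Zheng et al. [6]. Karimireddy et al. [7] introduced bucketing and showed that $b$ Byzantine clients force a gradient norm of order $\sqrt{b/n}\,\zeta$. Gaucher et al. [8] obtain acceleration by treating robust aggregation as an inexact gradient oracle, a view that we also take.

### 2.3 Complexity of Delay and of Learning Curvature

For high-dimensional convex quadratics, delay multiplies the complexity of span methods by $\tau$ [9]. For one nonconvex function without delay, restarted acceleration needs $O(N\sqrt K)$ gradients [10]. This is optimal in high dimension, for both deterministic [11] and randomized [12, 13] methods. Reusing Hessian information gives dimension-dependent rates [14, 15]. The closest work is that of Adil et al. [16], who reach $\widetilde O(d+Nd^{1/3})$. For $n=\tau=1$, formula (1) reduces to the better of the rates in [10] and [16].

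### 2.4 Limitations of Existing Results

Running [10] or [16] with one full gradient per delay window costs $\widetilde O(\tau N\min\{\sqrt K,d^{1/3}\})$ rounds, and those analyses do not cover attacks. The cited lower bounds need a dimension so large that curvature cannot be learned. None of these results says how delay, the number of clients and heterogeneity interact once it can be.

## 3 Threat Model

**Attacker's goal and knowledge:** The attacker wants to prevent or slow convergence. It controls at most $b$ clients, chosen before training. It knows the losses, the algorithm and all messages sent so far. It chooses the schedule subject to Section 2.1. Its clients may reply arbitrarily or stay silent.

**Defender's goal and knowledge:** The server knows the problem parameters and the sender of each reply. It has no data and does not know $\mathcal H$. It must output $w$ with $\|\nabla F(w)\|\le\varepsilon$. Let $T^\star$ be the least number of rounds in which some randomized server does so with probability at least $2/3$, for every admissible instance, schedule and attack.

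## 4 The PooledAFL Algorithm

### 4.1 Overview

Replace each $f_i$ by $f_i(\lambda\,\cdot)/(\varepsilon\lambda)$, with $\lambda=\sqrt{\varepsilon/\rho}$. In these *normalized units*, $\rho=\varepsilon=1$, $L=K$ and $\Delta=N$, and $\zeta$ stands for $\zeta/\varepsilon$. We use them in this section and in the appendices.

The server works in *batches* of $2\tau$ rounds. In the first half it hands out up to $p$ jobs per client, and in the second half it waits. All benign jobs are then complete. Missing replies are set to zero. We fix $\beta\in[1/4,1/2)$ with $b\le\beta n$, and put $\mu=(1/2-\beta)/3$.

### 4.2 Local Model Updates Aggregation

The routine $\mathrm{Agg}(x)$ sends $x$ to all clients. It finds the reply with the least sum of squared distances to its $n-b$ nearest replies, itself included, and returns the mean of those $n-b$ replies. This is a variant of Krum and nearest-neighbor mixing [17, 18].

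### 4.3 Curvature Estimation and Filtering

The routine $\mathrm{Est}(x,x',s)$ estimates $\nabla^2F(x)-\nabla^2F(x')$. Client $i$ measures column $j$ using four jobs:

$$
d\,[\nabla f_i(x+e_j/d)-\nabla f_i(x)]-d\,[\nabla f_i(x'+e_j/d)-\nabla f_i(x')].
$$

If $x'=\emptyset$, the second term is dropped and the target is $\nabla^2F(x)$.

If $s\ge n$, all clients measure all columns and the server averages. Otherwise the server forms $k=\lceil C\Lambda\rceil$ buckets per column, each consisting of $s$ independent uniformly random clients. Let $y_{ja}$ be the mean measurement in bucket $a$ of column $j$. The server solves the semidefinite program

$$
\min_{w\ge0}\Big\|\sum_{j,a,a'}w_{jaa'}(y_{ja}-y_{ja'})(y_{ja}-y_{ja'})^\top\Big\|
\quad\text{s.t.}\quad \sum_a w_{ja}=1,\quad w_{jaa'}\le\frac{w_{ja}}{(\frac12+\mu)k}, \tag{2}
$$

where $w_{ja}=\sum_{a'}w_{jaa'}$. Column $j$ of the estimate is $\sum_aw_{ja}y_{ja}$. In both cases the server symmetrizes the result.

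### 4.4 Global Model Update

A *phase* starts from a point $x_0$, a Hessian estimate $B$ and a tolerance $m\ge1$. It is an undamped variant of the restarted and preconditioned methods of [10, 16]. Let $r=1/100$.

1. If $\lambda_{\min}(B)<-2m$, take a corresponding unit eigenvector $v$ with $\langle \mathrm{Agg}(x_0),v\rangle\le0$. Move to $x_0+rv$ and end the phase.
2. Otherwise set $P=B+3mI$, $S=\lceil\sqrt m\rceil$ and $v_0=0$. For $j=0,\dots,S-1$, compute $g_j=\mathrm{Agg}(x_j)$.
   - If $\|v_j-P^{-1}g_j\|_P<r$, set $v_{j+1}=v_j-P^{-1}g_j$ and $x_{j+1}=x_j+v_{j+1}$.
   - If not, choose $t\in(0,1]$ so that $v_{j+1}=v_j-tP^{-1}g_j$ has $P$-norm $r$. Move to $x_j+v_{j+1}/2$ and end the phase.
3. If the loop finishes, stop training and output $S^{-1}(v_S+\sum_{j<S}x_j)$.

**Algorithm 1 (PooledAFL).** Start at $0$. If $R=\sqrt K$, run phases with $B=0$ and $m=K$. Otherwise set

$$
m_0=\lceil R^2\rceil,\qquad m=Cm_0\Lambda,\qquad \bar s=\max\{1,\lceil h^2/m_0^2\rceil\}.
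$$

For $t=0,1,\dots$, let $x^{(t)}$ be the current model and do the following.

- If $t=0$, set $B_0=\mathrm{Est}(x^{(0)},\emptyset,\bar s)$.
- If $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and set
$$B_t=B_{t-2^j}+\mathrm{Est}\big(x^{(t)},x^{(t-2^j)},\min\{4^j,\bar s\}\big).$$
- Run $m_0$ phases with $(B_t,m)$.

Small changes in curvature are thus measured often by few clients, and large changes rarely by many. This schedule follows the idea of nested variance reduction [19].

## 5 Theoretical Performance Analysis

An instance is *admissible* if it satisfies the following assumptions.

**Assumption 1.** Each benign $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

**Assumption 2.** $F(0)-\inf F\le\Delta$.

**Assumption 3.** For all $w$, $\ |\mathcal H|^{-1}\sum_{i\in\mathcal H}\|\nabla f_i(w)-\nabla F(w)\|^2\le\zeta^2$.

We assume no bound on gradient norms or on estimation errors.

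**Theorem 1 (Upper bound).** *There is a constant $C$, depending only on $\beta$, such that the following holds. If $b\le\beta n$, $\ \varepsilon\ge C\sqrt{b/n}\,\zeta$ and $C\le K\le N$, then with probability at least $2/3$, PooledAFL outputs an $\varepsilon$-stationary point within $C\tau NR\Lambda$ rounds.*

*Proof.* See Appendix B.1.

**Theorem 2 (Lower bound).** *There are absolute constants $c,C$ such that, if $C\le K\le N$ and $d\ge C\Lambda^3$, then*

$$T^\star\ge c\,\tau NR/\sqrt\Lambda .$$

*This holds even if all clients are benign, the schedule is periodic and known, and replies also contain loss values.*

*Proof.* See Appendix B.2.

The condition $C\le K\le N$ says that $\varepsilon\le\min\{L^2/(C^2\rho),\ \rho\Delta/L\}$. Comparing the terms in (1) gives the following.

**Corollary 1 (Four regimes).** *Under the conditions of both theorems, a fully loaded system has the complexity below. The last three rows assume $d<\tau K^{3/2}$.*

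| Regime | $T^\star/N$, up to logarithms |
|---|---|
| $d\ge\tau K^{3/2}$ | $\tau\sqrt K$ |
| $h\le u^{2/3}$ | $\tau+\tau^{2/3}d^{1/3}$ |
| $u^{2/3}\le h\le n^{5/6}u^{2/3}$ | $\tau+\tau^{4/5}(hd)^{1/5}$ |
| $h\ge n^{5/6}u^{2/3}$ | $\tau+\tau^{2/3}n^{1/6}d^{1/3}$ |

**Corollary 2 (Limit on gradient estimators).** *Assume the conditions of Theorem 2, and let $T_0$ be its lower bound. After at most $T_0/2$ warm-up rounds, let a server start at $0$ and update $w^{t+1}=w^t-\eta\hat g^t$ in every round, with $\eta\le1/L$. Suppose that on every instance and schedule, with probability at least $2/3$, all estimates satisfy $\|\hat g^t-\nabla F(w^t)\|\le\varepsilon/4$. Then*

$$\eta\le \frac{C\sqrt\Lambda}{\tau R\sqrt{\rho\varepsilon}}.$$

*Proof.* Stop when $\|\hat g^t\|\le3\varepsilon/4$, at which point $w^t$ is $\varepsilon$-stationary. Every earlier step lowers $F$ by at least $\eta\|\hat g^t\|^2/6\ge\eta\varepsilon^2/11$. Hence $T_0/2\le1+11\Delta/(\eta\varepsilon^2)\le12\Delta/(\eta\varepsilon^2)$. ∎

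**Remark.** In the first row of Corollary 1, plain momentum is near-optimal, so no estimator can remove the factor $\tau$. For $\tau=n$, the leading terms in the second and fourth rows are $n^{2/3}d^{1/3}$ and $n^{5/6}d^{1/3}$. The approach of Section 2.4 gives $nd^{1/3}$. Pooling curvature therefore saves a power of $n$ even for arbitrarily heterogeneous clients.

**Remark.** The Byzantine count enters only through the floor on $\varepsilon$, which is necessary up to a constant [7]. For $b\ge1$ this floor forces $h=O((n/b)^{1/4})$. The second term in the last row can therefore dominate only when $b=0$.

## 6 Limitations

**Scope of the model:** Benign gradients are exact, arithmetic is over the reals, and the parameters are known. We do not treat minibatch noise. The two bounds differ by a factor $\Lambda^{3/2}$, and their constants are not optimized. We report no experiments.

**Server's cost:** PooledAFL stores $O(d^2\Lambda)$ numbers for curvature and solves semidefinite programs. It also waits for batches, so it is semi-asynchronous in the terminology of [1]. Theorem 2 shows that updating on every arrival cannot improve the worst-case round count beyond logarithms.

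## 7 Conclusion

We have determined, up to logarithms, the round complexity of Byzantine-robust asynchronous FL with Lipschitz Hessians and exact gradients. History reduces the cost of delay polynomially when $d$ is well below $npK^{3/2}$, and not otherwise. Heterogeneity limits the gain through the two inner terms of (1).

## A Important Lemmas

### A.1 Lemmas for the Algorithm

We assume the conditions of Theorem 1. Constants may depend on $\beta$.

**Lemma 1.** $\|\mathrm{Agg}(x)-\nabla F(x)\|\le3\sqrt{bn}\,\zeta/(n-2b)\le r^2$.

*Proof.* Write $g_i$ for the replies and $\bar g_U$ for their mean over a set $U$. The average over $j\in\mathcal H$ of $\sum_{i\in\mathcal H}\|g_i-g_j\|^2$ is at most $2n\zeta^2$. So the selected set $U$ satisfies $\sum_{i\in U}\|g_i-\bar g_U\|^2\le2n\zeta^2$.

The set $U'=U\cap\mathcal H$ has at least $n-2b$ elements, and $|U\setminus U'|,|\mathcal H\setminus U'|\le b$. By Cauchy–Schwarz,

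$$
\|\bar g_{U'}-\bar g_U\|=\frac1{|U'|}\Big\|\sum_{i\in U\setminus U'}(g_i-\bar g_U)\Big\|\le\frac{\sqrt{2bn}\,\zeta}{n-2b}.
$$

Likewise $\|\bar g_{U'}-\bar g_{\mathcal H}\|\le\sqrt{bn}\,\zeta/(n-2b)$. The last inequality of the lemma follows from the floor on $\varepsilon$. ∎

**Lemma 2.** *Let $d\le(Nnp)^2$, and let $s=1$ or $s\le2h^2$. Put $\sigma=\min\{6h,\|x-x'\|\}$, or $\sigma=6h$ if $x'=\emptyset$. With probability at least $1-N^{-2}$, the routine $\mathrm{Est}(x,x',s)$ has operator-norm error at most $C(1+\sigma/\sqrt s)$ and takes at most $C\Lambda(1+u\min\{s,n\})$ batches.*

*Proof.* **Variance.** Let $v$ be a unit vector. A difference quotient of step $t$ and Assumption 3 bound the root mean square over $\mathcal H$ of $\|(\nabla^2f_i(x)-\nabla^2F(x))v\|$ by $2\zeta/t+t$. This quantity is also at most $K$, so it is at most $3h$. Let $D_i$ be client $i$'s version of the target matrix, and $\bar D$ the benign mean. Since also $\|D_i\|\le\|x-x'\|$ when $x'\neq\emptyset$,

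$$|\mathcal H|^{-1}\sum_{i\in\mathcal H}(D_i-\bar D)^2\preceq\sigma^2I.$$

A benign measurement is within $1/d$ of $D_ie_j$.

If $s\ge2$, then $sb/n\le2\zeta b/n\le1/4$ by the floor on $\varepsilon$. Thus $s\ge n$ implies $b=0$, and in that case the lemma is immediate. Assume now that $s<n$.

**Good buckets.** A bucket is entirely benign with probability at least $1-\beta$. Call it *good* if, in addition, the mean $\xi$ of its vectors $(D_i-\bar D)e_j$ satisfies $\|\xi\|^2\le\sigma^2/(s\mu)$. By Markov's inequality, a bucket is good with probability at least $\frac12+2\mu$. By Hoeffding's inequality, every column has a set $G_j$ of at least $(\frac12+\mu)k$ good buckets, except with probability $de^{-2\mu^2k}$.

We use the matrix Chernoff bound [20]. If independent positive semidefinite $d\times d$ matrices have norm at most $\varrho$, and their sum has expectation $\preceq\nu I$, then the sum has norm at most $6\nu$ except with probability $d\,2^{-6\nu/\varrho}$. Apply it to the matrices $\mathbf 1_{\rm good}\,\xi\xi^\top/k$, with $\nu=\sigma^2/s$ and $\varrho=\nu/(\mu k)$. Including the measurement errors, we get for all unit $v$

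$$
\frac1k\sum_j\sum_{a\in G_j}\langle v,y_{ja}-\bar De_j\rangle^2\le\varsigma^2:=12\sigma^2/s+2. \tag{3}
$$

**The filter.** Uniform weights on the sets $G_j\times G_j$ are feasible in (2), and by (3) they have value at most $4\varsigma^2$. Every feasible $w$ satisfies $\sum_{a'\in G_j}w_{jaa'}\ge2\mu w_{ja}$ and $\sum_aw_{jaa'}\le2/k$. For the optimal $w$, it follows that

$$
2\mu\sum_{j,a}w_{ja}\langle v,y_{ja}-\bar De_j\rangle^2
\le2\sum_{j,a}\sum_{a'\in G_j}w_{jaa'}\big(\langle v,y_{ja}-y_{ja'}\rangle^2+\langle v,y_{ja'}-\bar De_j\rangle^2\big)\le12\varsigma^2 .
$$

By Jensen's inequality, the error matrix has norm at most $\sqrt{6/\mu}\,\varsigma$. Symmetrizing does not increase it.

**Cost.** By the scalar Chernoff bound, every client receives at most $C(dks/n+\Lambda)$ jobs, except with probability $N^{-3}$. Dividing by $p$ bounds the number of batches. The choice of $k$ makes the total failure probability at most $N^{-2}$. ∎

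**Lemma 3.** *Suppose $\|B-\nabla^2F(x_0)\|\le m$. A phase takes at most $\lceil\sqrt m\rceil$ batches. It either outputs a point with $\|\nabla F\|\le1$, or moves by at most $2r$ and lowers $F$ by at least $r^2/4$.*

*Proof.* Let $H=\nabla^2F(x_0)$, and let $q$ be the quadratic Taylor polynomial of $F$ at $x_0$. In step 1 we have $v^\top Hv\le-1$, so $F$ changes by at most $r^3-r^2/2+r^3/6\le-r^2/4$.

Otherwise $P\succeq mI$ and $0\preceq P-H\preceq4mI$. Each $v_j$ has norm at most $r/\sqrt m$, so all points of the phase lie within $2r$ of $x_0$. By Lemma 1 and Taylor's theorem, $\|g_j-\nabla q(x_j)\|\le3r^2$.

Suppose the phase ends in step 2. Each iteration satisfies

$$
q(x_j+\tfrac12v_{j+1})-q(x_j-\tfrac12v_j)=\tfrac12\langle\nabla q(x_j),v_{j+1}+v_j\rangle+\tfrac18\big(v_{j+1}^\top Hv_{j+1}-v_j^\top Hv_j\big).
$$

It also satisfies $\langle g_j,v_{j+1}+v_j\rangle\le\|v_j\|_P^2-\|v_{j+1}\|_P^2$. This is an equality for full steps. In the last step the right side is negative, and the left side equals it divided by $t$. Telescoping and using $H\preceq P$, we find that $F$ changes by at most

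$$-\tfrac12r^2+\tfrac18r^2+6r^3+\tfrac16(2r)^3\le-r^2/4 .$$

Suppose instead that the phase outputs $w$. Since $\sum_{j<S}g_j=-Pv_S$, the vector $\nabla q(w)$ is within $3r^2$ of $(H-P)v_S/S$. Hence $\|\nabla F(w)\|\le4r+5r^2\le1$. ∎

### A.2 A Secret-Shared Linear System

From here on, constants are absolute and the auxiliary symbols of Section 4 are reused. Braverman et al. [21] used the fact that Schur complements of Wishart matrices are again Wishart. In our setting the server also gathers a large amount of noisy information, which destroys that identity. We replace it by estimates that survive such information. The zero-sum masks are as in secure aggregation [22].

Let $\gamma=10^{-7}$, $\ell\ge1/\gamma$, $D\ge\ell^3$ and $1\le k\le D^2$. Put $a=\lceil D/\ell\rceil$ and $W=G^\top G/D$, where $G$ is a $(D+a+1)\times D$ standard Gaussian matrix. On positive definite matrices, $W$ has density proportional to

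$$(\det W)^{a/2}e^{-D\operatorname{tr}W/2}.$$

Independently, draw symmetric matrices $X_i,Z_i$ for $i\in[k]$, each with density proportional to $e^{-D\|\cdot\|_F^2/2}$. Bars denote averages over $i$. Define

$$
A_i=W+\kappa(X_i-\bar X)+Z_i/D,\qquad \kappa=10^4\sqrt{k\log D}\le D^2 .
$$

The singular values of a $\nu\times D$ Gaussian matrix lie in $[\sqrt\nu-\sqrt D-t,\sqrt\nu+\sqrt D+t]$ except with probability $2e^{-t^2/2}$. Each $X_i$ and $Z_i$ has norm at most $2$ except with probability $2e^{-cD}$ [23]. So, except with probability $CD^2e^{-cD/\ell^2}$,

$$
\frac{I}{36\ell^2}\preceq W\preceq9I,\qquad \tfrac12W\preceq\bar A\preceq2W,\qquad\|A_i\|\le14\kappa. \tag{4}
$$

An *exploration* runs for at most $D$ rounds and may use independent randomness. In each round it submits pairs $(i,v)$ and then receives the products $A_iv$. It makes at most $\gamma D/\log D$ queries to each $A_i$ in total.

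**Lemma 4.** *After a fixed round $t_0$, give an exploration an independent uniform unit vector $g$. Let it output $x$ after at most $3\gamma\ell$ further rounds. Except with probability $CD^2e^{-cD^{1/3}}$, we have (4) together with*

$$g^\top\bar A^{-1}g\le20\ell,\qquad\|x-\bar A^{-1}g\|_{\bar A}^2\ge\ell/100 .$$

*Proof.* Let $\mathcal F_t$ be the information available after round $t$. Let $Q_i$ be the orthogonal projector onto the span of the queries made to $A_i$ so far.

**Step 1: a small subspace contains the heavily queried directions.** We build subspaces $0=V_0\subseteq V_1\subseteq\cdots$. For a subspace $V$, let $C_i$ be the compression of $I+\kappa^2D^2Q_i$ to $V^\perp$. Once the queries of round $t$ are chosen, start from $V=V_{t-1}$. While some unit $v\perp V$ has $k^{-1}\sum_iv^\top C_i^{-1}v<3/4$, add it to $V$. The result $V_t$ is $\mathcal F_{t-1}$-measurable, and

$$k^{-1}\sum_iC_i^{-1}\succeq\tfrac34I\quad\text{on }V_t^\perp. \tag{5}$$

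The potential $k^{-1}\sum_i\log\det C_i$ starts at zero and is nonnegative. Each query raises it by at most $k^{-1}\log(1+\kappa^2D^2)\le7k^{-1}\log D$. Adding $v$ multiplies $\det C_i$ by $v^\top C_i^{-1}v$, so by concavity it lowers the potential by at least $\log(4/3)>1/4$. Therefore $\dim V_t\le28\gamma D$.

**Step 2: the likelihood is nearly flat off $V_t$.** Given $W$, the tuple $(A_i)$ is a nondegenerate Gaussian. It is an affine image of the standard Gaussian vector $\sqrt D(X_i,Z_i)_i$. List the scalar observations in order, discard redundant ones, and orthonormalize them with respect to this covariance. They become $o_s=m_s(W)+\xi_s$. Here each linear form $m_s$ is determined by the past, and $\xi_s$ is standard normal given $W$ and the past. So the likelihood $\mathcal L_t$ of the transcript satisfies

$$
\log\frac{\mathcal L_t(W+\Xi)}{\mathcal L_t(W)}=\sigma_t(\Xi)-\tfrac12\mathcal J_t(\Xi),\qquad
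\sigma_t(\Xi)=\sum_s\xi_sm_s(\Xi),\quad\mathcal J_t(\Xi)=\sum_sm_s(\Xi)^2 .
$$

Suppose a shift $(\Xi,\delta X_i,\delta Z_i)$ of $(W,X_i,Z_i)$ changes no answer. Then Bessel's inequality gives

$$\mathcal J_t(\Xi)\le D\sum_i\big(\|\delta X_i\|_F^2+\|\delta Z_i\|_F^2\big).$$

Taking $\delta X_i=0$ and $\delta Z_i=-D\Xi$ shows that $\mathcal J_t(\Xi)\le kD^3\|\Xi\|_F^2$ for every symmetric $\Xi$.

Now let $\Xi$ be supported on $V_t^\perp$. For symmetric $Y$ and $0\preceq E\preceq I$, we have $\operatorname{tr}(YEYE)\ge2\operatorname{tr}(EY^2)-\|Y\|_F^2$. By (5), the self-adjoint map $Y\mapsto k^{-1}\sum_iC_i^{-1}YC_i^{-1}$ is therefore at least half the identity. Let $Y$ be the preimage of $\Xi$, and put $\Xi_i=C_i^{-1}YC_i^{-1}$, extended by zero on $V_t$.

The $\Xi_i$ have mean $\Xi$, and $\|\Xi_i\|_F\le\|Y\|_F\le2\|\Xi\|_F$. Moreover $\|Q_iC_i^{-1}\|\le1/(2\kappa D)$, because $\lambda/(1+\kappa^2D^2\lambda)^2\le1/(4\kappa^2D^2)$ for $\lambda\ge0$. Choose

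$$
\delta X_i=\Xi_i/\kappa,\qquad\delta Z_i=-D\big[\Xi_i-(I-Q_i)\Xi_i(I-Q_i)\big].
$$

Both have Frobenius norm at most $2\|\Xi\|_F/\kappa$. The matrix $A_i$ shifts by $(I-Q_i)\Xi_i(I-Q_i)$, which changes no answer. Thus

$$\mathcal J_t(\Xi)\le8kD\|\Xi\|_F^2/\kappa^2. \tag{6}$$

Next we bound $\sigma_t$. For fixed $\Xi$, the maximal inequality for exponential martingales gives

$$\Pr\big(\exists t:\ |\sigma_t(\Xi)|\ge\theta,\ \mathcal J_t(\Xi)\le j\big)\le2e^{-\theta^2/(2j)} .$$

We apply it twice.

- For an orthonormal basis of symmetric matrices, take $j=kD^3$. This gives $|\sigma_t(\Xi)|\le2D^4\|\Xi\|_F$ for all $t$ and $\Xi$, except with probability $2D^2e^{-D}$.
- The symmetric matrices of rank at most two and unit Frobenius norm have a $D^{-5}$-net of size at most $e^{12D\log D}$. For each net point take $\theta=D/200$ and $j=16kD/\kappa^2$. The total failure probability is at most $e^{-D}$.

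If $\Xi$ is such a rank-two matrix and is supported on $V_t^\perp$, its nearest net point has $\mathcal J_t\le16kD/\kappa^2$. This follows from (6) and the general bound on $\mathcal J_t$. Hence $|\sigma_t(\Xi)|\le D/100$. Except with probability $CD^2e^{-D}$, we therefore have for all $t$

$$
\mathcal L_t(W+\Xi)\ge e^{-D\|\Xi\|_F/50}\mathcal L_t(W)
\quad\text{if }\operatorname{rank}\Xi\le2,\ \|\Xi\|_F\le1,\ \Xi V_t=0. \tag{7}
$$

**Step 3: three posterior estimates.** Let $V\supseteq V_t$ have dimension at most $D/2$, and let $v\perp V$ be a unit vector. Both may depend on $\mathcal F_t$ and on the restriction $W|_{V_t}$, that is, on all products $Wy$ with $y\in V_t$. Let $\widetilde W$ be the Schur complement of $W$ on $V^\perp$. We claim that

$$
\ell/10\le v^\top W^{-1}v\le10\ell,\qquad v^\top\widetilde Wv\ge1/100. \tag{8}
$$

More precisely, the probability that (8) fails while (7) holds at time $t$ and $\|W\|\le9$ is at most $3e^{-D/(4\ell)}$.

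Condition on $\mathcal F_t$, then on $W|_{V_t}$, then on $W|_V$. The density of $\widetilde W$ is proportional to

$$(\det\widetilde W)^{a/2}e^{-D\operatorname{tr}\widetilde W/2}\mathcal L_t(W).$$

Also $v^\top W^{-1}v=v^\top\widetilde W^{-1}v$. If an injective map multiplies density times volume by at least $e^\theta$ on a set, then that set has probability at most $e^{-\theta}$. We use three maps, recalling that $D/\ell\le a\le2D/\ell$.

- If $v^\top\widetilde W^{-1}v>10\ell$, add $vv^\top/\ell$. The factor is at least $11^{a/2}e^{-0.52D/\ell}\ge e^{D/(4\ell)}$.
- If $v^\top\widetilde W^{-1}v<\ell/10$, subtract $vv^\top/\ell$. The matrix stays positive definite, and the factor is at least $0.9^{a/2}e^{0.48D/\ell}\ge e^{D/(4\ell)}$.
- If $v^\top\widetilde Wv<1/100$, map $\widetilde W$ to $(I+vv^\top)\widetilde W(I+vv^\top)$. The Jacobian is $2^{\dim V^\perp+1}$. The determinant grows, and the trace grows by at most $0.03$. Since $\|\widetilde Wv\|\le0.3$, the change has rank at most two and Frobenius norm at most one. The factor is at least $2^{D/2}e^{-0.035D}\ge e^{D/4}$.

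This proves the claim. We use it $O(D^2)$ times below.

**Step 4: progress per round is bounded.** Define

$$\Phi(V)=\max_{y\in V}\,(2\langle g,y\rangle-y^\top Wy).$$

By (8) with an empty transcript and $V=0$, we have $\ell/10\le g^\top W^{-1}g\le10\ell$.

Take an orthonormal basis of $V_{t_0}$ adapted to the chain $(V_t)$. A basis vector in $V_{t+1}\cap V_t^\perp$ is $\mathcal F_t$-measurable, so it satisfies $v^\top W^{-1}v\le10\ell$. Let $W_0$ be the compression of $W$ to $V_{t_0}$. Its inverse is dominated by the compression of $W^{-1}$. Hence

$$\operatorname{tr}W_0^{-1}\le10\ell\dim V_{t_0}\le10^{-4}\ell D,\qquad\|W_0^{-1}\|\le36\ell^2 .$$

As a function of the independent vector $g$, the quantity $\sqrt{\Phi(V_{t_0})}$ is thus $6\ell$-Lipschitz, with mean at most $\sqrt\ell/100$. Concentration on the sphere gives $\Phi(V_{t_0})\le\ell/100$, except with probability $2e^{-cD/\ell}$.

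For $t\ge t_0$, let $y_t$ attain $\Phi(V_t)$, and put $r_t=g-Wy_t$. This residual is orthogonal to $V_t$ and is determined by $g$ and $W|_{V_t}$. We have

$$g^\top W^{-1}g=\Phi(V_t)+r_t^\top W^{-1}r_t ,$$

so the lower bound in (8) gives $\|r_t\|^2\le100$.

If $r_t\perp V_{t+1}$, then $\Phi$ does not change. Otherwise let $v$ be the normalized projection of $r_t$ onto $V_{t+1}$, and apply (8) with $V=V_{t+1}\cap v^\perp$. Maximizing first over the component in $V$ gives

$$
\Phi(V_{t+1})-\Phi(V_t)=\max_{y\in V_{t+1}}(2\langle r_t,y\rangle-y^\top Wy)\le\frac{\|r_t\|^2}{v^\top\widetilde Wv}\le10^4 .
$$

The same bound applies when the output $x$ is added to the last subspace. The final value of $\Phi$ is therefore at most $\ell/100+10^4(3\gamma\ell+1)\le\ell/50$.

By (4), $2\langle g,x\rangle-x^\top\bar Ax\le2\Phi\le\ell/25$, while $\ell/20\le g^\top\bar A^{-1}g\le20\ell$. The difference $g^\top\bar A^{-1}g-(2\langle g,x\rangle-x^\top\bar Ax)$ equals $\|x-\bar A^{-1}g\|_{\bar A}^2$. ∎

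### A.3 Chaining Many Linear Systems

We next force the server to solve $2^J$ linear systems in order, all in one variable $y\in\mathbb R^D$. A smooth binary counter with registers $z_1,\dots,z_J\in\mathbb R^{d_0}$ selects the current system. Hiding progress behind random directions follows [24], and using one linear system per step follows [11]. For related lower bounds in small dimension, see [25].

Fix the constants

$$\delta=\gamma/100,\qquad\varepsilon_0=\delta/300,\qquad B_0=19/\gamma,\qquad R_0=72(B_0+1)+1 .$$

Let $M=2^{J_0}\ge\ell^2$ and $J\ge J_0$. Note that $M\ge R_0+1$.

The *stages* $j=1,\dots,2^J$ are the leaves of a complete binary tree, from left to right. A *block* is a subtree with $M$ leaves. Stage $j$ has vectors $\psi_j,y_j$ and symmetric matrices $H_{j,i}$ for $i\in[n]$, with mean $H_j$. The matrices are constant within each block. We call the data *regular* if

$$
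\tfrac1{72}I\preceq H_j\preceq18\ell^2I,\quad\|H_{j,i}\|\le30M,\quad\|\psi_j\|\le B_0,\quad\|H_jy_j-\psi_j\|\le\varepsilon_0. \tag{9}
$$

Let $\nu(j)$ be the lowest common ancestor of leaves $j$ and $j+1$. Every internal node equals $\nu(j)$ for exactly one $j$. A node $\nu$ of height $m$ carries a unit vector $v_\nu$ and the function

$$\alpha_\nu=2\langle v_\nu,z_m\rangle-[z_m],\qquad[z]:=\sqrt{1+\|z\|^2}.$$

Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We use four auxiliary functions.

- The ramp $\Gamma_s(\alpha)=2\int_0^\alpha\varphi(t)(1-\varphi(t-s-1))\,dt$ vanishes for $\alpha\le0$, has slope $2$ on $[1,s+1]$, and is at most $2s+4$.
- The trigger $\Theta(y)=1-\varphi\big((4\|y\|^2/\delta^2-1)/3\big)$ equals $1$ for $\|y\|\le\delta/2$ and $0$ for $\|y\|\ge\delta$.
- The cutoff is $\chi_s(y)=s\,\omega(\|y\|/s)\,y/\|y\|$. Here $\omega$ is smooth, $0\le\omega'\le1$, $\omega(t)=t$ on $[0,1]$, and $\omega$ is constant on $[2,\infty)$.
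- The confinement is $\Omega(y)=(B_0+1)\int_0^{\|y\|}\varphi(t-R_0)\,dt$.

For client $i$ and leaf $j$, set

$$
E_{j,i}=\tfrac12\chi_M(y)^\top H_{j,i}\,\chi_M(y)-\langle\psi_j,\chi_{R_0}(y)\rangle-\Theta(y-y_j)\,\Gamma_3(\alpha_{\nu(j)}+3).
$$

The last term is the *push*. It is omitted for the last leaf. For a node $\nu$ of height $m$, set

$$
E_{\nu,i}=(1-\theta_\nu)E_{\mathrm{left},i}+\theta_\nu(E_{\mathrm{right},i}-o_m)-\Gamma_{s_m}(\alpha_\nu),\qquad\theta_\nu=\varphi\Big(\frac{\alpha_\nu-1}{s_m}\Big).
$$

The widths are $s_m=2^{3m/4}$ for $m\le J_0$, and $s_m=M2^{3(m-J_0)/4}$ for $m>J_0$. The offsets are defined by $G_0=4B_0R_0+20$ and

$$o_m=G_{m-1}+9\ell^2R_0^2\,\mathbf 1[m>J_0],\qquad G_m=G_{m-1}+o_m+2s_m+4 .$$

Finally, let $f_i=E_{\mathrm{root},i}+\Omega(y)+\sum_m[z_m]$. We write $f$ and $E_\nu$ for the means over $i$.

**Lemma 5.** *For regular data,*

$$\|\nabla^2f_i\|\le CM,\qquad\|\nabla^3f_i\|\le C,\qquad\|\nabla f_i-\nabla f\|\le CM^2,\qquad f(0)-\inf f\le C2^J .$$

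*Proof.* Write $E_{\nu,i}=E'_\nu+\frac12\chi_M^\top H_{\nu,i}(z)\chi_M$. Here $H_{\nu,i}(z)$ is a convex combination of leaf matrices, and $E'_\nu$ does not depend on $i$. By induction, at height $m$,

$$G_0/2-G_m\le E'_\nu\le G_0/2. \tag{10}$$

Since $\sum_m2^{-m}s_m\le C$ and $\ell^2\le M$, we have $G_m\le C2^m$. The mean quadratic term, $\Omega$ and the terms $[z_m]$ are all minimized at the origin. This proves the gap bound.

For $q=1,2,3$, the $q$-th derivative of $\alpha_\nu$ is $O([z_m]^{1-q})$. The argument $t$ of $\varphi$ in $\theta_\nu$ is at most $[z_m]/s_m$, and $|\varphi^{(j)}(t)|\le Ct^{q-j}$ for $t\ge0$ and $1\le j\le q$. The chain rule gives $\|\nabla^q\theta_\nu\|\le Cs_m^{-q}$.

Fix a unit direction, with component $e_m$ in register $m$. Let $a_q(m)$ be the supremum of the absolute $q$-th derivative of $E'_\nu$ in this direction, over all points and all nodes of height $m$. Put $a_0(m)=C2^m$. Then $a_q(0)\le C$, and Leibniz's rule gives

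$$a_q(m)\le a_q(m-1)+C\sum_{j=1}^qs_m^{-j}a_{q-j}(m-1)+C\|e_m\|^q .$$

Since $s_m\ge2^{3m/4}$ and $\sum_m\|e_m\|^2\le1$, we obtain in turn $a_1(m)\le C2^{m/4}$, $a_2(m)\le C$ and $a_3(m)\le C$. Polarization turns these into norm bounds.

The matrix $H_{\nu,i}(z)$ is constant up to height $J_0$, and $\sum_{m>J_0}s_m^{-j}\le CM^{-j}$. The same recursion, without the ramp term, bounds its $q$-th derivative by $CM^{1-q}$ for $0\le q\le3$. The $q$-th derivative of $\chi_M$ obeys the same bound. So the $q$-th derivative of the quadratic part is at most $CM^{3-q}$. Only this part depends on $i$. The remaining terms, $\Omega$ and $\sum_m[z_m]$, have bounded second and third derivatives. ∎

**Lemma 6.** *For regular data, $\|\nabla f(y,z)\|\le\varepsilon_0$ implies $\alpha_{\nu(2^J-1)}>0$.*

*Proof.* First, $\|y\|<R_0$. Indeed, $\|y_j\|\le72(B_0+\varepsilon_0)$, so all pushes vanish for $\|y\|\ge R_0$. There the linear terms contribute at least $-B_0$ to the radial derivative. The quadratic term and $\Omega$ both contribute nonnegatively. The former contributes at least $B_0+1$ if $\|y\|\le M$, and the latter does if $\|y\|\ge M$. The radial derivative would thus be at least $1$.

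Call a node of height $m$ *at rest* if $\alpha_\nu\notin[1,s_m+1]$. Then $\theta_\nu$ is locally $0$ or $1$, and it selects one child.

Suppose all ancestors of $\nu$ are at rest and select the path to $\nu$. Locally, $f$ depends on $z_m$ only through $[z_m]$ and $\alpha_\nu$. With $\lambda=-\partial E_\nu/\partial\alpha_\nu$,

$$\nabla_{z_m}f=(1+\lambda)z_m/[z_m]-2\lambda v_\nu .$$

We have $E_{\rm right}-o_m\le E_{\rm left}$. This follows from (10), because the two quadratic parts agree if $m\le J_0$ and lie in $[0,9\ell^2R_0^2]$ in any case. So the switch $\theta_\nu$, the ramp and the push each contribute nonnegatively to $\lambda$.

If $\lambda\ge2$, then $\|\nabla_{z_m}f\|\ge\lambda-1\ge1$. If $\alpha_\nu\le-2$, then $\|z_m\|\ge1/3$ and

$$\langle z_m,\nabla_{z_m}f\rangle=\frac{\|z_m\|^2}{[z_m]}+\lambda\Big(-\alpha_\nu-\frac1{[z_m]}\Big)\ge\frac{\|z_m\|}{\sqrt{10}} .$$

Both cases are excluded, so $\lambda<2$ and $\alpha_\nu>-2$. Since the ramp has slope $2$ on $[1,s_m+1]$, the node $\nu$ is at rest.

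Descending from the root, we reach a leaf $j$ that locally has weight one. Suppose it is not the last leaf. For some $\lambda'\ge0$,

$$\nabla_yf=(H_j+\lambda'I)(y-y_j)+(H_jy_j-\psi_j).$$

Hence $\|y-y_j\|\le144\varepsilon_0<\delta/2$, and $\Theta(y-y_j)=1$. The ancestor $\nu(j)$ selected its left child, so $-2<\alpha_{\nu(j)}<1$. The push then contributes $2$ to $\lambda$ at that node, a contradiction. So $j$ is the last leaf, and its parent $\nu(2^J-1)$ selected its right child. ∎

## B Proofs for Theorems 1 and 2

### B.1 Proof of Theorem 1

By Lemma 3, if the Hessian estimates are within tolerance, the algorithm stops with a correct output after at most $4N/r^2+1=O(N)$ phases. If $R=\sqrt K$, then $B=0$ is within tolerance $K$, and $O(N\sqrt K)$ batches suffice.

Assume now that $R<\sqrt K$. Then $u\le K^{3/2}$, so $d\le(Nnp)^2$. Also $\bar s=1$ or $\bar s\le2h^2$. Lemma 2 therefore applies to every call, conditionally on the past. With probability at least $2/3$, it holds for all of the first $O(N)$ calls.

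**Accuracy.** Since $\|x^{(t)}-x^{(t-2^j)}\|\le2^jm_0$, every call has $\sigma\le6m_0\sqrt s$. Its error is thus $O(m_0)$. The matrix $B_t$ is a telescoping sum of $O(\Lambda)$ such estimates, and the Hessian changes by at most $m_0$ during the next $m_0$ phases. So the tolerance $m=Cm_0\Lambda$ is met. The phases take $O(NR\sqrt\Lambda)$ batches in total.

**Cost of estimation.** Let $s^*=\min\{\bar s,n\}$. By (1),

$$u\sqrt{s^*}\le u+\min\{u\sqrt n,\ uh/R^2\}\le2R^3 .$$

The index $t$ is at most $t_{\max}=O(N/R^2)$, and at most $t_{\max}2^{-j}$ indices use level $j$. Since $\sum_j2^{-j}\min\{4^j,s^*\}\le4\sqrt{s^*}$, the calls with $t\ge1$ take

$$O\big(\Lambda t_{\max}(1+u\sqrt{s^*})\big)=O(\Lambda NR)$$

batches. The first call takes $O(\Lambda(1+us^*))=O(\Lambda R(R^2+h))$ batches. This is also $O(\Lambda NR)$, because $R^2,h\le K\le N$. Each batch lasts $2\tau$ rounds. ∎

### B.2 Proof of Theorem 2

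We may assume $d\le(Nnp)^2$. For larger $d$, use only $\lfloor(Nnp)^2\rfloor$ coordinates, which leaves $R=\sqrt K$ unchanged. Put $D=\lfloor d/2\rfloor$.

All clients are benign, and every delay equals $\tau$. The schedule has period $\tau$, with $p$ check-ins per client in each period. We call a period an *epoch*. The models sent in an epoch, which we call *queries*, depend only on the answers to earlier epochs.

**Choice of parameters.** Unless $R\le3$, there are $\ell_*\ge R/3$ and $k\in[n]$ with $\ell_*^3\le u\sqrt k$ such that

$$\text{either}\quad k=1,\ \ \ell_*^2\le K,\qquad\text{or}\quad k>1,\ \ \ell_*^2\sqrt k\le2h .$$

Indeed, if $u^{1/3}\ge R/3$, take $k=1$ and $\ell_*=R/3$. Otherwise $\ell_*=\min\{(hu)^{1/5},(\sqrt n\,u)^{1/3}\}$ exceeds $R/3>u^{1/3}$, and $k=\lceil\ell_*^6/u^2\rceil$ works.

Set $\ell=c_1\ell_*/\sqrt\Lambda$ for a small constant $c_1$. We first assume $R>3$ and $\ell\ge1/\gamma$. Let $M$ be the least power of two that is at least $\ell^2$ if $k=1$, and at least $\ell^2\kappa$ if $k>1$. Let $p'=p\lceil n/k\rceil$. Then

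$$
M\le Cc_1^2K,\qquad M\le Cc_1^2h\ \text{ if }k>1,\qquad M\ell p'\le Cc_1^3D/\log D. \tag{11}
$$

In particular, $\ell^3\le D$ and $k\le D^2$. Let $2^J$ be the largest power of two at most $c_2N$, where the small constant $c_2$ is fixed before $c_1$. Then $2^J\ge M$. Take $d_0=\lceil100\Lambda\rceil$, so that $Jd_0\le d/2$.

**The random instance.** Draw the vectors $v_\nu$ independently and uniformly. Split the clients into $k$ groups with sizes $n_1,\dots,n_k$ as equal as possible. For each block, draw an independent tuple $(A_1,\dots,A_k)$ as in Appendix A.2. Give the clients in group $i$ the matrix $\frac{n}{kn_i}\ell^2A_i$. The mean over clients is then $H_j=\ell^2\bar A$.

Let $s=\lfloor\gamma\ell\rfloor$. With $\mathsf T_{2s+1}$ the Chebyshev polynomial, define

$$\pi(\lambda)=\frac{(-1)^s\,\mathsf T_{2s+1}(\sqrt{\lambda/18})}{(2s+1)\sqrt{\lambda/18}} .$$

This is a polynomial of degree $s$ with $\pi(0)=1$, so $\pi(\lambda)=1-\lambda\pi_1(\lambda)$ for a polynomial $\pi_1$. It satisfies

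$$\lambda\pi(\lambda)^2\le18/(\gamma\ell)^2\quad\text{on }[0,18]. \tag{12}$$

Chebyshev approximation also gives a polynomial $\pi_2$ of degree $O(\ell)$ with $|1-\lambda\pi_2(\lambda)|\le\varepsilon_0/B_0$ on $[1/72,18\ell^2]$. For each stage, draw an independent uniform unit vector $g_j$, and set

$$\psi_j=\sqrt\ell\,\pi(\bar A)g_j,\qquad y_j=\pi_2(H_j)\psi_j .$$

If (4) holds and $g_j^\top\bar A^{-1}g_j\le20\ell$, then (12) gives $\|\psi_j\|^2\le360/\gamma^2$, and (9) follows. Since $d\ge C\Lambda^3$, the failure probability in Lemma 4 is at most $(Nnp)^{-5}$. So the data are regular with probability at least $0.9$.

Give client $i$ the loss $(\lambda_0/\varepsilon_0)f_i(\cdot/\lambda_0)$, where $\lambda_0$ is a large absolute constant, fixed before $c_2$. By Lemma 5 and (11), regular data give an admissible instance. For $k=1$ the clients are identical, so Assumption 3 holds for every $\zeta$. By Lemma 6, a correct output, divided by $\lambda_0$, must have $\alpha_{\nu(2^J-1)}>0$. We suppress this rescaling below.

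**A simulated run.** We run the server against a simulator that accesses the matrices only through products. It spends $s+1$ epochs on each stage $j<2^J$, as follows.

1. It receives $g_j$ and computes $\psi_j$. This takes $s$ rounds of products with all $k$ matrices of the current block.
2. It answers $s$ epochs as if $\alpha_{\nu(j')}<0$ for all $j'\ge j$, and as if the push of stage $j$ were zero.
3. It computes $y_j$ in $O(\ell)$ rounds of products.
4. It collects the queries of one more epoch, and only then receives $v_{\nu(j)}$. It answers them with the true push of stage $j$, and with $\theta_{\nu(j')}$ and the ramp of $\nu(j')$ set to zero for all $j'\ge j$.

A leaf $j'>j$ lies in the right subtree of $\nu(j'-1)$, so it has weight zero in these answers. The simulator therefore needs no data from later stages. To answer a client in group $i$, it uses the single product $A_i\chi_M(y)$ from the current block, together with data from earlier blocks.

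The simulated and true runs coincide provided that:

- **(a)** every query or output formed before $v_\nu$ is received has $\alpha_\nu<0$;
- **(b)** no query in step 2 of stage $j$ has $\|y-y_j\|\le\delta$.

We bound both failure probabilities in the simulated run.

**Event (a).** If $z$ is independent of $v_\nu$, the spherical cap bound gives $\Pr(2\langle v_\nu,z\rangle\ge[z])\le e^{-d_0/8}$. There are at most $(Nnp)^3$ pairs of a node and a point. So (a) fails with probability at most $0.05$.

**Event (b).** Fix a stage $j$ and the index of one query $y$ in its step 2. Run the simulator until this query is formed. Then use $s$ more rounds of products to compute

$$x'=\ell^{3/2}y+\pi_1(\bar A)g_j,\qquad x=\pi(\bar A)x'+\pi_1(\bar A)g_j .$$

This is an exploration of the current block. Earlier blocks, earlier vectors $g_{j'}$, the vectors $v_\nu$ and the server's coins serve as its independent randomness. It has $O(M\ell)$ rounds and makes $O(M\ell p')$ queries to each matrix, which is within budget by (11). At most $3s$ of its rounds follow the arrival of $g_j$.

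Let $x^*=\bar A^{-1}g_j$. Since $x^*-\pi_1(\bar A)g_j=\pi(\bar A)x^*=\ell^{3/2}H_j^{-1}\psi_j$, we have

$$x-x^*=\ell^{3/2}\pi(\bar A)\,(y-H_j^{-1}\psi_j).$$

Suppose the conclusions of Lemma 4 hold and $\|y-y_j\|\le\delta$. By (9), $\|y-H_j^{-1}\psi_j\|\le2\delta$. Then (12) gives

$$\|x-x^*\|_{\bar A}^2\le72\delta^2\ell/\gamma^2<\ell/100 ,$$

which contradicts that lemma. A union bound over at most $(Nnp)^2$ queries shows that (b) fails with probability at most $0.05$.

**Conclusion.** Suppose the server stops after fewer than $(2^J-1)(s+1)$ epochs. In the simulated run, its output is formed before $v_{\nu(2^J-1)}$ is received. On (a) and (b), the true output therefore has $\alpha_{\nu(2^J-1)}<0$, and it is incorrect whenever the data are regular.

The data are regular with probability at least $0.9$, while the probability of regular data and a correct output is at most $0.1$. So the server succeeds with probability below $2/3$ on some admissible instance. Hence

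$$T^\star\ge c\,\tau N\ell\ge c\,\tau NR/\sqrt\Lambda .$$

It remains to treat $R\le3$ or $\ell<1/\gamma$. In both cases $R\le C\sqrt\Lambda$. Use Appendix A.3 with $\ell=1/\gamma$, a constant $M$, $H_{j,i}=I$ and $\psi_j=y_j=0$. These data are regular, and the instance is admissible because $K\ge C$. Run only step 4 of the simulator in each stage. Event (a) alone then gives $T^\star\ge c\tau N\ge c\,\tau NR/\sqrt\Lambda$. ∎
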